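# The Sample Complexity of Every Goodness-of-Fit Problem under Local Differential Privacy with $\varepsilon\le1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study testing a known distribution on a finite alphabet against an arbitrary family of alternatives under $(\varepsilon,\delta)$-local differential privacy (LDP), with i.i.d. data and shared randomness. For $\varepsilon\le1$ we determine the required number of users up to universal constants, for every such problem and with unrestricted interaction. When $\delta=0$, this number is $1/(\varepsilon^2\Lambda)$, where $\Lambda$ is the value of an explicit semidefinite program, and one round of one-bit messages attains it. When $\delta>0$, we express it through a non-private problem. Two rounds then suffice, while one round can lose an unbounded factor. For $\varepsilon\ge1$ and $\delta=0$, the largest possible saving from interaction is $e^{\varepsilon/2}$, up to factors polynomial in $\varepsilon$ and the logarithm of the sample size.

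## I. Introduction

Lower bounds under local differential privacy usually come from contraction: a private mechanism brings distributions closer together, so more users are needed to tell them apart. Duchi et al. [2] developed this approach for pure LDP. Asoodeh et al. [1] identified $(\varepsilon,\delta)$-LDP with contraction of the $\mathsf E_\gamma$-divergence and derived testing and estimation bounds for all privacy parameters. A contraction coefficient, however, compares two distributions at a time. It misses the fact that one protocol must work against all alternatives, which is the source of the dimension-dependent cost of privacy.

For goodness-of-fit testing, this cost has mostly been determined one problem at a time. Examples include discrete identity testing [3]–[6] and smooth densities [7]. Joseph et al. [8] solved the case of two convex hypotheses, which reduces to a single pair. For arbitrary alternatives, Feldman's statistical dimension [9], together with the equivalence between LDP and statistical queries [10], determines the sample complexity up to a polynomial. The general upper and lower bounds of Chen and Rakhlin [11] can differ by a factor measuring the size of the model class.

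In this work, we give a contraction bound that is tight for every goodness-of-fit problem. For a null $P_0$ on a finite alphabet $\mathcal X$ and a set $\mathcal A$ of alternatives, define
$$
\Lambda(\mathcal A):=\max_{G\in\mathcal G}\ \inf_{P\in\mathcal A}\ (P-P_0)^{\mathsf T}G\,(P-P_0),\qquad
\mathcal G:=\{G\succeq0:\ G_{xx}\le1\ \ \forall x\}. \tag{1}
$$
Our results, all of which allow shared randomness, are as follows.

- For $\varepsilon\le1$ and $\delta\le\varepsilon^2\Lambda$, the sample complexity is $\Theta(1/(\varepsilon^2\Lambda))$ (Theorem 1). The constants depend on nothing, and interaction saves at most a constant factor.
- For $\varepsilon\le1$ and every $\delta>0$, we characterize the interactive and non-interactive complexities in terms of non-private problems (Theorem 2). Two rounds are as good as any number.
- For $\varepsilon\ge1$ and $\delta=0$, interaction saves at most a factor $e^{\varepsilon/2}$, up to powers of $\varepsilon$ and logarithms, and some problems attain this (Theorem 3). We do not obtain a constant-factor formula for large $\varepsilon$.

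The proofs draw on several known ideas. Hellinger subadditivity for protocols is due to Jayram [12] and Braverman et al. [13], and was applied to LDP in [8], [14]. Our splitting of an interactive user is a one-sided form of the decompositions in [15], [16]. Applying randomized response to a shared random subset comes from [3], and choosing queries by minimax duality comes from [9]. Grothendieck's inequality relates margin to discrepancy in [17], and underlies the bounds of Edmonds et al. [18] for non-interactive linear queries. Here it converts a second-moment guarantee into a first-moment guarantee. This makes the cost of a Levin-type multiscale search [19] summable, so no logarithm is lost.

**Notation.** We write $Pg=\sum_xP(x)g(x)$, also for vector-valued $g$, and $\Delta=\Delta_P=P-P_0$. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide universal constants. Priors $\pi$ are finitely supported. We set $\Lambda(\emptyset)=\infty$, $1/0=\infty$ and $1/\infty=0$. The elements of $\mathcal G$ are the Gram matrices of maps $\phi$ from $\mathcal X$ into a Euclidean unit ball, so $\Delta^{\mathsf T}G\Delta=\|\Delta\phi\|^2\le4$.

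## II. Preliminaries

### A. Divergences and Contraction

Let $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$, so that $\mathsf{TV}\le H$. For $\gamma\ge1$, let $\mathsf E_\gamma(P\|Q)=\sum_z(P(z)-\gamma Q(z))_+$.

The class $\mathcal Q_{\varepsilon,\delta}$ consists of the kernels with $\mathsf K(B|x)\le e^\varepsilon\mathsf K(B|x')+\delta$ for all $B,x,x'$. By [1, Theorem 1], each such kernel satisfies
$$
\mathsf E_{e^\varepsilon}(P\mathsf K\|Q\mathsf K)\le\delta\,\mathsf E_{e^\varepsilon}(P\|Q)\le\delta\qquad\text{for all }P,Q. \tag{2}
$$

### B. Local Differential Privacy

There are $n$ users with i.i.d. data and a shared random variable $\omega$. For each $\omega$, a protocol is a finite rooted tree in which every internal node belongs to a user. That user selects the next node, and the transcript $\tau$ is the leaf reached. A user may speak many times.

A *flow for user $i$* is a nonnegative function on the nodes with two properties. At a node belonging to $i$, its value is the sum of its values at the children. At any other internal node, its value equals its value at each child. Its *mass* is its value at the root.

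When user $i$ holds $x$, the product of her transition probabilities along a path is a flow $\ell_{i,x}$ of mass one. The transcript has law $\prod_i\ell_{i,x_i}(\tau)$. By induction on the tree, for any flows $g_1,\dots,g_n$, the sum $\sum_\tau\prod_ig_i(\tau)$ is the product of their masses.

**Definition 1.** A protocol is $(\varepsilon,\delta)$-LDP if, for every $\omega$, every $i$ and all mass-one flows $g_j$ of the other users, the kernel $\mathsf K(\tau|x)=\ell_{i,x}(\tau)\prod_{j\ne i}g_j(\tau)$ lies in $\mathcal Q_{\varepsilon,\delta}$.

Thus a user is protected whatever the others do. The definition covers sequentially interactive protocols as in [1]. For $\delta=0$ it agrees with the fully interactive model of [8], once unreachable nodes are removed. For $\delta>0$ it is stronger than requiring privacy only when the other users are honest.

A protocol is *non-interactive* if each user sends one message, through a kernel that depends only on $\omega$.

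### C. Goodness-of-Fit Testing

A test observes $(\omega,\tau)$. It must reject with probability at most $1/3$ under $P_0$, and at least $2/3$ under every $P$ in a nonempty set $\mathcal A$.

Let $n^{\sf int}(\varepsilon,\delta)$ and $n^{\sf non}(\varepsilon,\delta)$ be the least numbers of users needed by general and by non-interactive protocols. Let $m^*(\mathcal A)$ be the non-private sample complexity, with $m^*(\emptyset)=0$. In each model, majority voting reduces both errors to $\beta$ at the cost of a factor $O(\log(1/\beta))$.

## III. Contraction of Interactive Protocols

Our converse bounds for $\varepsilon\le1$ rest on one inequality. After conditioning on the data of a random $\delta$-fraction of the users, it bounds the distance between transcripts by two terms. The first is a quadratic form as in (1). The second can be estimated from $O(n\delta)$ raw samples.

**Lemma 1.** Consider an $(\varepsilon,\delta)$-LDP protocol with $\varepsilon\le1$ and $\delta\le1/2$. Let $S$ contain each user independently with probability $\delta$, and put $\xi=(\omega,S,X_S)$. There are laws $M_P^\xi$, matrices $\Gamma_\xi\in4n(\varepsilon^2+\delta)\,\mathcal G$ and pseudometrics $\rho_\xi$ with the following properties.

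1. If $X_S$ is i.i.d. from $P$ and $\tau\sim M_P^\xi$, then $(\omega,\tau)$ has the law produced by the protocol under $P$.
2. For every $P$,
$$
H^2(M_P^\xi,M_{P_0}^\xi)\le32\,\Delta^{\mathsf T}\Gamma_\xi\Delta+8\,\rho_\xi^2(P,P_0). \tag{3}
$$
3. We have $\rho_\xi^2\le47n\delta$. If $\hat P$ is the empirical law of $m$ fresh samples from $P$, then $\mathbb E\,\rho_\xi^2(\hat P,P)\le47n\delta/m$.
4. For a non-interactive protocol, $\Gamma_\xi$ does not depend on $X_S$.

## IV. Testing under Pure LDP

**Theorem 1.** For all $P_0$, $\mathcal A$, $\varepsilon\in(0,1]$ and $\delta\in[0,1]$,
$$
\frac1{\varepsilon^2\Lambda(\mathcal A)+\delta}\ \lesssim\ n^{\sf int}(\varepsilon,\delta)\ \le\ n^{\sf non}(\varepsilon,0)\ \lesssim\ \frac1{\varepsilon^2\Lambda(\mathcal A)}.
$$
The upper bound uses only binary randomized response. If $\delta=0$ and the type II error must be at most $\beta\le1/3$, then both complexities are $\asymp\log(1/\beta)/(\varepsilon^2\Lambda(\mathcal A))$.

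For a single alternative, $\Lambda=4\mathsf{TV}^2(P,P_0)$, which recovers the rate in [2], [8]. The last statement is a finite-sample, composite counterpart of the Stein bound in [1].

For finite $\mathcal A$, (1) is a semidefinite program of size polynomial in $|\mathcal X|$ and $|\mathcal A|$. The optimum over all interactive pure protocols can therefore be approximated within a constant factor by solving one convex program. The formula also shows that, up to constants, the complexity depends only on the differences $P-P_0$. Shrinking all of them by a factor $t$ multiplies it by $t^{-2}$.

The upper bound follows by rounding an optimal $G$ to random subsets of $\mathcal X$.

**Lemma 2.** There is a distribution $\mu$ on $\{\pm1\}^{\mathcal X}$ with $\mathbb E_{s\sim\mu}|\Delta_Ps|\ge\frac12\sqrt{\Lambda(\mathcal A)}$ for all $P\in\mathcal A$.

The dual form of (1) is often easier to compute. For a prior $\pi$ on $\mathcal A$ and a distribution $\nu$ on $\mathcal X$, let $\lambda(\pi,\nu)$ be the least $\lambda$ such that $\mathbb E_\pi(\Delta g)^2\le\lambda\,\nu(g^2)$ for every $g$.

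**Lemma 3.** $\displaystyle\Lambda(\mathcal A)=\inf_\pi\max_{G\in\mathcal G}\mathbb E_\pi\Delta^{\mathsf T}G\Delta=\inf_{\pi,\nu}\lambda(\pi,\nu)$.

When $\nu=P_0=\mathbb E_\pi P$, the number $\lambda(\pi,\nu)$ is the $\chi^2$-contraction coefficient, at input $\pi$, of the channel from the alternative to one sample. So for $\varepsilon\le1$, every lower bound for pure LDP goodness-of-fit testing has a spectral proof, up to constants, once the reference measure may be chosen freely.

*Example 1 (Mean testing with arbitrary structure).* Let $P_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. We test $\theta=0$ against $\theta\in\Theta$, where $\Theta$ is any nonempty subset of the Euclidean unit ball.

**Corollary 1.** For $\varepsilon\le1$,
$$
n^{\sf int}(\varepsilon,0)\asymp n^{\sf non}(\varepsilon,0)\asymp\Big(\varepsilon^2\inf_\pi\big\|\mathbb E_\pi\theta\theta^{\mathsf T}\big\|_{\rm op}\Big)^{-1}.
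$$

For instance, let $\theta$ have $s$ nonzero entries, each of magnitude $\alpha/\sqrt s$ with $\alpha\le1$. With unknown signs the complexity is $d/(\alpha^2\varepsilon^2)$ for every $s$. With positive signs it is $d/(s\alpha^2\varepsilon^2)$.

## V. Testing under Approximate LDP

When $\delta$ is sufficiently small compared with $1/n$, approximate LDP reduces to pure LDP [20]. For larger $\delta$, users can reveal their data with probability $\delta$. Since $\delta=1$ is non-private testing, a formula valid for all $\delta$ must contain a non-private term.

An *$m$-sample screening rule* is a randomized map from $\mathcal X^m$ to $\mathcal G\cup\{\text{reject}\}$. Let $\Lambda_m(\mathcal A)$ be the supremum of those $\lambda\ge0$ for which some rule satisfies both of the following:

- Under $P_0$, it rejects with probability at most $1/10$.
- Under each $P\in\mathcal A$, with probability at least $9/10$ it either rejects or outputs $G$ with $\Delta_P^{\mathsf T}G\Delta_P\ge\lambda$.

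This definition involves no privacy constraint. We have $\Lambda_0\asymp\Lambda$, and $\Lambda_m=\infty$ exactly when $m$ raw samples suffice to test with errors $1/10$.

**Theorem 2.** For all $P_0$, $\mathcal A$ and $\varepsilon,\delta\in(0,1]$,
$$
n^{\sf int}(\varepsilon,\delta)\asymp\inf_{m\ge0}\Big\{\frac m\delta+\frac1{\varepsilon^2\Lambda_m(\mathcal A)}\Big\}, \tag{4}
$$
$$
n^{\sf non}(\varepsilon,\delta)\asymp\inf_{\mathcal B\subseteq\mathcal A}\Big\{\frac{m^*(\mathcal A\setminus\mathcal B)}\delta+\frac1{\varepsilon^2\Lambda(\mathcal B)}\Big\}. \tag{5}
$$
A two-round protocol in which each user speaks once attains (4). If $\delta\ge\varepsilon^2$, both complexities are $\asymp m^*(\mathcal A)/\delta$.

Without interaction, the best strategy assigns each alternative either to the revealed samples or to randomized response. This extends the combination used for simple hypotheses in [21]. Interaction adds only one possibility, which is to let the revealed samples choose the randomized-response queries.

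Gains of a related kind occur in hybrid privacy models [22] and under other local constraints [6]. The next example shows that the gain here is unbounded.

*Example 2 (A hidden set).* Let $0<\delta\le\varepsilon^2/4$, $h=\sqrt\delta/\varepsilon$ and $\mathcal X=[N]\sqcup\{\pm1\}^N$. A sample is an index or a vector, each with probability $1/2$. Under $P_0$, both are uniform. The alternatives $P_U$ are indexed by the $u$-subsets $U$ of $[N]$. Under $P_U$, the index is uniform on $U$, and the vector has independent coordinates with mean $h$ on $U$ and $0$ elsewhere.

**Corollary 2.** For $\varepsilon\le1$ and suitable $u$ and $N$, we have $n^{\sf int}(\varepsilon,\delta)\lesssim1/\delta$ and $n^{\sf non}(\varepsilon,\delta)\gtrsim\varepsilon/\delta^{3/2}$.

## VI. Interaction in the Low-Privacy Regime

The restriction to bounded $\varepsilon$ in Theorem 1 is necessary.

**Theorem 3.** Let $\varepsilon\ge1$. Every problem with $n=n^{\sf int}(\varepsilon,0)<\infty$ satisfies
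$$
n^{\sf non}(\varepsilon,0)\lesssim n\cdot\min\big\{e^\varepsilon,\ e^{\varepsilon/2}(\varepsilon+\log n)^{7/2}\big\}.
$$
Conversely, for every sufficiently large $\varepsilon$ there is a problem with $n^{\sf int}(\varepsilon,0)\lesssim\varepsilon$ and $n^{\sf non}(\varepsilon,0)\gtrsim e^{\varepsilon/2}/\sqrt\varepsilon$.

## References

[1] S. Asoodeh, M. Aliakbarpour, F. Calmon, "Local differential privacy is equivalent to contraction of $\mathsf E_\gamma$-divergence," arXiv:2102.01258.

[2] J. Duchi, M. Jordan, M. Wainwright, "Local privacy and statistical minimax rates," FOCS, 2013.

[3] J. Acharya, C. Canonne, C. Freitag, H. Tyagi, "Test without trust: Optimal locally private distribution testing," AISTATS, 2019.

[4] K. Amin, M. Joseph, J. Mao, "Pan-private uniformity testing," COLT, 2020.

[5] T. Berrett, C. Butucea, "Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms," NeurIPS, 2020.

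[6] J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi, "Interactive inference under information constraints," IEEE Trans. Inf. Theory, 2022.

[7] A. Dubois, T. Berrett, C. Butucea, "Goodness-of-fit testing for Hölder continuous densities under local differential privacy," arXiv:2107.02439.

[8] M. Joseph, J. Mao, S. Neel, A. Roth, "The role of interactivity in local differential privacy," FOCS, 2019.

[9] V. Feldman, "A general characterization of the statistical query complexity," COLT, 2017.

[10] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith, "What can we learn privately?" SIAM J. Comput., 2011.

[11] F. Chen, A. Rakhlin, "Decision making in changing environments: Robustness, query-based learning, and differential privacy," 2025.

[12] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," RANDOM, 2009.

[13] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

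[14] J. Duchi, R. Rogers, "Lower bounds for locally private estimation via communication complexity," COLT, 2019.

[15] X. Lyu, "Composition theorems for interactive differential privacy," NeurIPS, 2022.

[16] S. Vadhan, W. Zhang, "Concurrent composition theorems for differential privacy," STOC, 2023.

[17] N. Linial, A. Shraibman, "Learning complexity vs. communication complexity," Combin. Probab. Comput., 2009.

[18] A. Edmonds, A. Nikolov, J. Ullman, "The power of factorization mechanisms in local and central differential privacy," STOC, 2020.

[19] O. Goldreich, "On multiple input problems in property testing," RANDOM, 2014.

[20] M. Bun, J. Nelson, U. Stemmer, "Heavy hitters and the structure of local privacy," PODS, 2018.

[21] A. Pensia, A. Asadi, V. Jog, P.-L. Loh, "Simple binary hypothesis testing under local differential privacy and communication constraints," arXiv:2301.03566.

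[22] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, U. Stemmer, "The power of synergy in differential privacy: Combining a small curator with local randomizers," ITC, 2020.

[23] J.-L. Krivine, "Constantes de Grothendieck et fonctions de type positif sur les sphères," Adv. Math., 1979.

[24] C. Daskalakis, G. Kamath, J. Wright, "Which distribution distances are sublinearly testable?" SODA, 2018.

## Appendix

We use three known results.

**Grothendieck's inequality [23].** There is $K_G<2$ such that, for every real matrix $(c_{ij})$ and all vectors $u_i,v_j$ in a Euclidean unit ball,
$$\sum_{i,j} c_{ij}\langle u_i,v_j\rangle\le K_G\max_{s_i,t_j\in\{\pm1\}}\sum_{i,j} c_{ij}s_it_j.$$

**Identity testing [24].** For a known $Q$ on $k$ symbols, $O(\sqrt k/t)$ samples from $P$ distinguish $P=Q$ from $H^2(P,Q)\ge t$ with errors at most $1/3$.

**Hellinger subadditivity [12], [13].** Let $g_i,g_i'$ be mass-one flows, and put $M_A=\prod_{i\in A}g_i'\prod_{i\notin A}g_i$. Then
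$$
H^2(M_{[n]},M_\emptyset)\le4\sum_iH^2(M_{\{i\}},M_\emptyset). \tag{6}
$$

We recall the short argument for (6). For disjoint $A,B$ we have $M_AM_B=M_{A\cup B}M_\emptyset$, and hence $H(M_A,M_B)=H(M_{A\cup B},M_\emptyset)$. Take a partition of $[n]$ into $k=2^l$ possibly empty sets $A_j$, and put $v_j=\sqrt{M_{A_j}}-\sqrt{M_\emptyset}$. Then $\sum_{j<j'}\|v_j-v_{j'}\|^2\le k\sum_j\|v_j\|^2$.

A random perfect matching contains each pair with probability $1/(k-1)$. Merging the sets along some matching therefore multiplies $\sum_jH^2(M_{A_j},M_\emptyset)$ by at most $k/(k-1)$. Start from singletons and use $\prod_{l\ge1}(1-2^{-l})^{-1}<4$.

### Proof of Lemma 1

*Step 1: splitting a user.* Fix $\omega,i,x$, and let $\sigma_i=\sum_{x'}P_0(x')\ell_{i,x'}$. We construct a flow $f_{i,x}$ of mass $1-\delta$ such that
$$
f_{i,x}\le\min\{\ell_{i,x},e^\varepsilon\sigma_i\}\quad\text{on the leaves}. \tag{7}
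$$

Let $W$ equal the right side of (7) on the leaves. Extend it upwards, taking the sum over children at nodes of user $i$ and the minimum over children elsewhere. Choosing a minimizing child at each of the latter nodes defines deterministic mass-one flows for the other users. Let $\mathsf K\in\mathcal Q_{\varepsilon,\delta}$ be the resulting kernel. By (2),
$$
W(\text{root})=\sum_\tau\min\{\mathsf K(\tau|x),e^\varepsilon P_0\mathsf K(\tau)\}=1-\mathsf E_{e^\varepsilon}\big(\mathsf K(\cdot|x)\|P_0\mathsf K\big)\ge1-\delta.
$$

Give $f_{i,x}$ the value $1-\delta$ at the root. Split it in proportion to $W$ at nodes of user $i$, and copy it to the children elsewhere. By induction $f_{i,x}\le W$, which gives (7). It follows that $\ell_{i,x}-f_{i,x}$ is a flow of mass $\delta$.

Write $Pf_i=\sum_xP(x)f_{i,x}$ and define
$$
M_P^\xi=\prod_{i\in S}\frac{\ell_{i,X_i}-f_{i,X_i}}\delta\ \prod_{i\notin S}\frac{Pf_i}{1-\delta}.
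$$
This is a product of mass-one flows. Its average over $S$ and $X_S$ is $\prod_iP\ell_i$, which proves property 1.

*Step 2: one user's contribution.* Fix $\xi$ and $i\notin S$. Let $w_i$ be the product of the factors of $M^\xi_{P_0}$ other than the $i$th. Then $x\mapsto w_i\ell_{i,x}$ lies in $\mathcal Q_{\varepsilon,\delta}$, and $\nu_i=w_i\sigma_i$ is its output under $P_0$. On the support of $\nu_i$, put $a_i(x)=f_{i,x}/\sigma_i\in[0,e^\varepsilon]$. By (2),
$$
\mathbb E_{\nu_i}(e^{-\varepsilon}-a_i(x))_+\le\sum_\tau w_i(e^{-\varepsilon}\sigma_i-\ell_{i,x})_++\sum_\tau w_i(\ell_{i,x}-f_{i,x})\le2\delta. \tag{8}
$$

For $a\in[0,e^\varepsilon]$ and $\varepsilon\le1$, we have $(a-1)^2\le3\varepsilon^2+2(e^{-\varepsilon}-a)_+$. Hence $\mathbb E_{\nu_i}(a_i(x)-1)^2\le4(\varepsilon^2+\delta)$.

Let $B_i=\{\tau:P_0a_i<1/4\}$. Jensen's and Markov's inequalities applied to (8) give $\nu_i(B_i)\le2\delta/(e^{-1}-1/4)\le17\delta$. Define
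$$
\Gamma_\xi=\sum_{i\notin S}\mathbb E_{\nu_i}(a_i-1)(a_i-1)^{\mathsf T},\qquad
\rho_\xi^2(P,Q)=\sum_{i\notin S}\mathbb E_{\nu_i}\mathbf 1_{B_i}\big(\sqrt{Pa_i}-\sqrt{Qa_i}\big)^2.
$$
Then $\Gamma_\xi\in4n(\varepsilon^2+\delta)\mathcal G$, and $\rho_\xi$ is a pseudometric because it is an $L^2$ distance.

*Step 3: summing over users.* By (6),
$$
H^2(M_P^\xi,M_{P_0}^\xi)\le\frac4{1-\delta}\sum_{i\notin S}\mathbb E_{\nu_i}\big(\sqrt{Pa_i}-\sqrt{P_0a_i}\big)^2.
$$
Outside $B_i$, the integrand is at most $(\Delta a_i)^2/P_0a_i\le4(\Delta(a_i-1))^2$. This proves (3).

Since $0\le a_i\le e$, we have $(\sqrt{Pa_i}-\sqrt{Qa_i})^2\le e$. Also
$$
\mathbb E\big(\sqrt{\hat Pa_i}-\sqrt{Pa_i}\big)^2\le\frac{\mathrm{Var}_P(a_i)}{m\,Pa_i}\le\frac em,
$$
and the left side vanishes if $Pa_i=0$. Property 3 follows from $17e\le47$.

In a non-interactive protocol, each $f_{i,x}(\tau)$ depends only on the $i$th message, whose law under $\nu_i$ is its null law. This gives property 4. ∎

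### Proof of Lemma 2

Assume $\Lambda>0$, and let an optimal $G$ be the Gram matrix of $\phi$. Put $u_P=\Delta_P\phi/\|\Delta_P\phi\|$. For every prior $\pi$, Grothendieck's inequality gives
$$
\sqrt\Lambda\le\sum_{P,x}\pi(P)\Delta_P(x)\langle u_P,\phi(x)\rangle\le K_G\max_{s\in\{\pm1\}^{\mathcal X}}\mathbb E_\pi|\Delta_Ps|.
$$
There are finitely many $s$, so the minimax theorem provides $\mu$. ∎

### Proof of Theorem 1

*Lower bound.* For $\delta>1/2$ it suffices that $n\ge1$. Otherwise apply Lemma 1, and let $\bar\Gamma=\mathbb E_\omega\Gamma_{(\omega,\emptyset)}$. Since $\Pr(S\ne\emptyset)\le n\delta$, a valid test requires
$$
\tfrac13\le n\delta+\big(32\,\Delta_P^{\mathsf T}\bar\Gamma\Delta_P+376\,n\delta\big)^{1/2}\qquad\text{for every }P\in\mathcal A.
$$
By (1), $\inf_P\Delta_P^{\mathsf T}\bar\Gamma\Delta_P\le4n(\varepsilon^2+\delta)\Lambda$. As $\Lambda\le4$, we obtain $n(\varepsilon^2\Lambda+\delta)\gtrsim1$.

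*Upper bound.* Assume $\Lambda>0$. Put $b=\sqrt\Lambda/2$ and $c=\tanh(\varepsilon/2)\ge\varepsilon/3$. Consider the levels $t_j=2^jb/4$ for those $j\ge0$ with $t_j\le2$. At level $j$, form $4\cdot3^j$ groups, each containing
$$
n_j=\big\lceil8(2j+5)/(ct_j)^2\big\rceil
$$
users. The total number of users is
$$
\sum_j4\cdot3^jn_j\lesssim\frac1{c^2b^2}\sum_{j\ge0}(2j+5)\Big(\frac34\Big)^j\lesssim\frac1{\varepsilon^2\Lambda}.
$$

Each group receives an independent public $s\sim\mu$ from Lemma 2. Its users send $s(X)$ through $\varepsilon$-randomized response, so their messages have mean $c\,Ps$. The test rejects if, in some group of some level $j$, the average message differs from $c\,P_0s$ by at least $ct_j/2$.

By Hoeffding's inequality, a level-$j$ average deviates that far from its own mean with probability at most $2e^{-2j-5}$. The type I error is therefore at most $\sum_j8\cdot3^je^{-2j-5}<0.1$.

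Now fix $P\in\mathcal A$ and let $Y=|\Delta_Ps|\le2$. Then
$$
b\le\mathbb EY\le\frac b4+\sum_jt_j\Pr(Y\ge t_j).
$$
If $\Pr(Y\ge t_j)<3^{-j}/2$ held for every $j$, the right side would be at most $5b/8$. So some level has $\Pr(Y\ge t_j)\ge3^{-j}/2$. With probability at least $1-e^{-2}$, one of its groups has $Y\ge t_j$. The type II error is thus at most $e^{-2}+2e^{-5}<1/3$.

*Dependence on $\beta$.* Repetition gives the upper bound. For the lower bound, $\delta=0$ implies $f=\ell$, $\nu_i=M_{P_0}$ and $M_P/M_{P_0}=\prod_iPa_i$. Moreover $P_0a_i=1$, $\mathbb E_{\nu_i}Pa_i=1$ and $Pa_i\ge e^{-1}$. Using $y-1-\log y\le(y-1)^2/y$, we get
$$
\mathbb E_\omega D_{\sf KL}(M_{P_0}\|M_P)\le e\,\Delta_P^{\mathsf T}\bar\Gamma\Delta_P.
$$
By data processing, the left side is at least $\frac23\log\frac1\beta-\log2\gtrsim\log\frac1\beta$. Taking the infimum over $P$ completes the proof. ∎

### Proof of Lemma 3

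The first equality is the minimax theorem, since $\mathcal G$ is convex and compact. For $\Sigma=\mathbb E_\pi\Delta\Delta^{\mathsf T}$, semidefinite duality gives
$$
\max_{G\in\mathcal G}\mathrm{tr}(G\Sigma)=\min\Big\{\sum_xw_x:\ \mathrm{diag}(w)\succeq\Sigma\Big\},
$$
because $G=I/2$ is strictly feasible. Write $w=\lambda\nu$. ∎

### Proof of Corollary 1

Fix $\pi$ and put $\lambda=\|\mathbb E_\pi\theta\theta^{\mathsf T}\|_{\rm op}$. Define $T:L^2(P_0)\to L^2(\pi)$ by $Tg(\theta)=(P_\theta-P_0)g$. The kernel of $TT^*$ is
$$
\prod_j(1+\theta_j\theta_j')-1\ \preceq\ e^{\langle\theta,\theta'\rangle}-1=\langle\theta,\theta'\rangle\sum_{k\ge1}\frac{\langle\theta,\theta'\rangle^{k-1}}{k!}.
$$
The last sum is a positive semidefinite kernel with diagonal at most $e-1$. Schur's bound for entrywise products gives $\lambda(\pi,P_0)=\|T\|^2\le2\lambda$.

Conversely, let $v$ be a top unit eigenvector of $\mathbb E_\pi\theta\theta^{\mathsf T}$ and put $g(x)=\langle v,x\rangle$. Then $\|Tg\|=\sqrt\lambda$. Let $\tilde g$ be $g$ clipped to $[-8,8]$. Since $\|g-\tilde g\|^2\le P_0(g^4)/64\le3/64$, we have $\|T\tilde g\|\ge\sqrt\lambda/2$. The map $\phi=\tilde g/8$ then shows that $\max_G\mathbb E_\pi\Delta^{\mathsf T}G\Delta\ge\lambda/256$. Apply Lemma 3 and Theorem 1. ∎

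### Proof of Theorem 2

For $G\in\mathcal G$ and $\lambda>0$, let $\mathcal B_{G,\lambda}=\{P:\Delta_P^{\mathsf T}G\Delta_P\ge\lambda\}$. Then $\Lambda(\mathcal B_{G,\lambda})\ge\lambda$, and this set is empty if $\lambda>4$.

*Upper bounds.* Revealing one's datum with probability $\delta$ is $(0,\delta)$-LDP. With probability at least $0.99$, $O(m/\delta)$ such users supply $m$ raw samples.

For (4), apply to these samples a screening rule achieving $\lambda$, and reject if it rejects. If it outputs $G$, use a second round to test against $\mathcal B_{G,\lambda}$ with errors $0.01$. By Theorem 1, this takes $O(1/(\varepsilon^2\lambda))$ users. Both total errors are at most $0.12$.

For (5), run two tests in parallel, each with errors $0.01$: a test against $\mathcal A\setminus\mathcal B$ on revealed samples, and the test of Theorem 1 against $\mathcal B$. Reject if either rejects.

*Lower bounds.* After a constant number of repetitions, we may assume that the protocol has $n$ users and errors at most $\kappa=1/200$. If $\delta>1/2$, running it on $n$ raw samples shows that $m^*(\mathcal A)\le n$ and $\Lambda_n=\infty$, which suffices. So assume $\delta\le1/2$, and set
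$$
m_1=\lfloor n\delta/\kappa\rfloor,\qquad m_2=\lfloor47n\delta/\kappa^3\rfloor,\qquad\lambda=\frac{\kappa^2}{4n(\varepsilon^2+\delta)}.
$$
Consider the following screening rule, which uses $m=m_1+m_2\lesssim n\delta$ samples.

1. Draw $\omega$ and $S$. If $|S|>m_1$, output $G=0$. Otherwise fill in $X_S$ from the first $m_1$ samples.
2. Let $\hat P$ be the empirical law of the other $m_2$ samples. If $m_2=0$, put $\hat P=P_0$.
3. Draw $\tau\sim M_{P_0}^\xi$, which needs no further data. Reject if the original test rejects $(\omega,\tau)$, or if $\rho_\xi(\hat P,P_0)>\kappa$.
4. Otherwise output $G=\Gamma_\xi/(4n(\varepsilon^2+\delta))$.

Markov's inequality gives $\Pr(|S|>m_1)\le\kappa$. Property 3 of Lemma 1 gives $\Pr(\rho_\xi(\hat P,P)>\kappa)\le2\kappa$ under every $P$. When $m_2=0$, this follows from the uniform bound $\rho_\xi^2<\kappa^3$. By property 1, the rule rejects under $P_0$ with probability at most $3\kappa$.

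Now let $P\in\mathcal A$. Say that the rule *fails* if it outputs $G$ with $\Delta^{\mathsf T}G\Delta<\lambda$. Outside the two exceptional events above, failure implies that the original test accepts $(\omega,\tau)$ and that $\xi$ lies in
$$
F=\{\xi:\ \Delta^{\mathsf T}\Gamma_\xi\Delta<\kappa^2,\ \ \rho_\xi(P,P_0)\le2\kappa\}.
$$
On $F$, inequality (3) gives $\mathsf{TV}(M_P^\xi,M_{P_0}^\xi)\le8\kappa$. Therefore
$$
\Pr(\text{fail})\le3\kappa+\mathbb E\big[\mathbf 1_FM_{P_0}^\xi(\text{accept})\big]\le11\kappa+\mathbb E\,M_P^\xi(\text{accept})\le12\kappa.
$$
Hence $\Lambda_m(\mathcal A)\ge\lambda$. We finish in two cases.

*Case $\delta\ge\varepsilon^2$.* Whenever the rule outputs $G$, test against $\mathcal B_{G,\lambda}$ on further raw samples, using Theorem 1 at privacy level $1$ with errors $\kappa$. This takes $O(1/\lambda)=O(n\delta)$ samples. We obtain a non-private test with $m'\lesssim n\delta$ samples and errors at most $13\kappa<1/10$. So $m^*(\mathcal A)\le m'$ and $\Lambda_{m'}=\infty$. This proves (4), (5) and the last statement of the theorem in this case.

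*Case $\delta<\varepsilon^2$.* Here $m/\delta+1/(\varepsilon^2\lambda)\lesssim n$, which proves (4). For a non-interactive protocol, property 4 shows that $\bar\Gamma=\mathbb E\,\Gamma_\xi$ does not depend on $P$. Put
$$\mathcal B=\{P\in\mathcal A:\Delta_P^{\mathsf T}\bar\Gamma\Delta_P\ge\kappa^3\}.$$
Then $\Lambda(\mathcal B)\ge\kappa\lambda$. For $P\in\mathcal A\setminus\mathcal B$, Markov's inequality gives $\Pr(\Delta^{\mathsf T}\Gamma_\xi\Delta\ge\kappa^2)\le\kappa$, so the rule rejects with probability at least $1-13\kappa$. Hence $m^*(\mathcal A\setminus\mathcal B)\le m$, which proves (5). ∎

### Proof of Corollary 2

Four raw samples contain an index $i$ with probability $15/16$. Let $\phi$ be the $i$th coordinate on vectors and $0$ on indices. Under $P_U$ we have $i\in U$, so $\Delta\phi=h/2$. Thus $\Lambda_4\ge h^2/4$, and (4) gives $n^{\sf int}\lesssim1/\delta$.

For the lower bound, take $u=\lceil1/(h^2\delta)\rceil$, let $\pi$ be uniform, and let $N$ be large. The number $\lambda(\pi,P_0)$ is the norm on $L^2(\pi)$ of the kernel
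$$
\tfrac12\big(N|U\cap U'|/u^2-1\big)+\tfrac12\big((1+h^2)^{|U\cap U'|}-1\big).
$$
The first bracket has norm at most $1/u$, by the variance bound for sampling without replacement. The second is nonnegative, with row means tending to $0$ as $N\to\infty$. So $\lambda(\pi,P_0)\le1/u$ for large $N$.

If $\pi(\mathcal B)\ge1/10$, Lemma 3 applied to the conditioned prior gives $\Lambda(\mathcal B)\le10/u$. The second term of (5) is then $\gtrsim1/(h\delta)$.

If $\pi(\mathcal B)<1/10$, a test against $\mathcal A\setminus\mathcal B$ with $m$ samples forces $\mathsf{TV}(\mathbb E_\pi P_U^{\otimes m},P_0^{\otimes m})\ge4/15$. Suppose $m\le1/(4h)$, and condition on which $p$ samples are indices and which $q=m-p$ are vectors.

Under both laws, the indices are distinct except with probability at most $m^2/u\le1/64$. Given distinctness, they are uniform. Given such indices, the $\chi^2$-divergence between the laws of the vectors is
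$$
(1+h^2)^{pq}\,\mathbb E(1+h^2)^{q|V\cap V'|}-1,
$$
where $V,V'$ are independent uniform $(u-p)$-subsets of the remaining coordinates. As $N\to\infty$, its limit is at most $e^{1/64}-1$. The total variation distance is then below $0.1$, a contradiction.

So $m^*(\mathcal A\setminus\mathcal B)>1/(4h)$. In both cases, (5) is $\gtrsim1/(h\delta)=\varepsilon/\delta^{3/2}$. ∎

### Proof of Theorem 3

*Upper bound.* Take a valid $n$-user protocol. Draw $\omega$, a uniform user $i$ and a null transcript $\tau$, and set $a(x)=\ell_{i,x}(\tau)/\sigma_i(\tau)$. This random function satisfies
$$\max a\le e^\varepsilon\min a,\qquad P_0a=1,\qquad \mathbb E\,a(x)=1.$$
In particular, $\min a\le1$ and $a\le e^\varepsilon$. By (6) and $\mathsf{TV}\le H$,
$$
\mathbb E\big(\sqrt{Pa}-1\big)^2\ge h:=\frac1{36n}\qquad\text{for every }P\in\mathcal A. \tag{9}
$$

The matrix $e^{-\varepsilon}\mathbb E\,aa^{\mathsf T}$ lies in $\mathcal G$, and $(\sqrt y-1)^2\le(y-1)^2$. Hence $\Lambda\ge he^{-\varepsilon}$, and Theorem 1 at privacy level $1$ gives the first bound.

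For the second bound, draw $k=\lceil3e^\varepsilon\log(16e^\varepsilon/h)\rceil$ independent public copies $a_1,\dots,a_k$. Call $x$ *overloaded* if $\sum_ja_j(x)>2k$. By the Chernoff bound, each $x$ is overloaded with probability at most $\exp(-k/(3e^\varepsilon))\le he^{-\varepsilon}/16$.

Put $\tilde a_j(x)=\min a_j$ for overloaded $x$, and $\tilde a_j(x)=a_j(x)$ otherwise. Let $\mathsf W$ output $j$ with probability $\tilde a_j(x)/(4k)$, and an extra symbol with the remaining probability, which lies in $[1/2,1]$. Since $e^\varepsilon\ge2$, the kernel $\mathsf W$ is $\varepsilon$-LDP.

For every $Q$, we have $\mathbb E(\sqrt{Qa_j}-\sqrt{Q\tilde a_j})^2\le\mathbb E(Qa_j-Q\tilde a_j)\le h/16$. With (9) and the triangle inequality in $L^2$, this gives $\mathbb E(\sqrt{P\tilde a_j}-\sqrt{P_0\tilde a_j})^2\ge h/4$. So $Y=H^2(P\mathsf W,P_0\mathsf W)$ has mean at least $h/16$.

Consider the $J=O(\log2n)$ levels $t_l=2^lh/32\le2$, with $l\ge0$. Since $\mathbb EY\le h/32+\sum_lt_l\Pr(Y\ge t_l)$, some level has $\Pr(Y\ge t_l)\ge2^{-l}/J$.

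At each level $l$, form $2^{l+1}J$ groups with independent kernels $\mathsf W$. In each group, test identity with $P_0\mathsf W$ at distance $t_l$, with errors $2^{-J-1}/(10J)$. By [24] and repetition, a group needs $O(J\sqrt k/t_l)$ users. Reject if any group rejects. The type I and type II errors are at most $0.1$ and $e^{-2}+0.1$. The number of users is
$$O\big(J^3\sqrt k/h\big)\lesssim n\,e^{\varepsilon/2}(\varepsilon+\log n)^{7/2}.$$

*The separating problem.* Let $r=\lceil5\varepsilon\rceil$ and $N=2\lfloor e^\varepsilon/(20r)\rfloor$. A datum is a pair $(i,y)$, where $i\in[N]$ and $y=(y_I)$ has one sign for each $r$-subset $I$ of $[N]$. The null is uniform.

An alternative $P_{U,b}$ is specified by a set $U$ of size $N/2$ and signs $(b_I)$. Under it, $i$ is uniform on $U$, we have $y_I=b_I$ for $I\subseteq U$, and the other signs are independent and uniform.

*An interactive test.* First, $r$ users report their indices by $N$-ary randomized response. If the reports are not distinct, accept. Otherwise they form a set $I$, and ten more users report $y_I$ by binary randomized response. Reject if all ten reports agree.

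The type I error is at most $2^{-9}$. The type II error is at most $rNe^{-\varepsilon}+r^2/N+10e^{-\varepsilon}$, which is below $1/3$ for large $\varepsilon$. Hence $n^{\sf int}\le r+10$.

*Non-interactive protocols.* Draw $U$ and $b$ uniformly. Let $P_U$ be the law with $i$ uniform on $U$ and $y$ uniform. Fix an $\varepsilon$-LDP kernel $\mathsf K$ and an output $z$, and expand $g=\mathsf K(z|\cdot)$ as
$$g(i,y)=\sum_F\hat g(i,F)\prod_{I\in F}y_I.$$
By orthogonality in $b$,
$$
\mathbb E(P_{U,b}g-P_Ug)^2=\mathbb E_U\sum_{F\ne\emptyset}\mathbf 1\Big\{\bigcup_{I\in F}I\subseteq U\Big\}\big(\mathbb E_{i\in U}\hat g(i,F)\big)^2\le2^{1-r}P_0(g^2).
$$
Here we used $\Pr(I\subseteq U)\le2^{-r}$ and $(\mathbb E_{i\in U}\hat g)^2\le2\,\mathbb E_{i\in[N]}\hat g^2$.

Now $g\le e^\varepsilon\min g$, $P_Ug\ge\min g$ and $\sum_z\min g\le1$. Therefore
$$
\mathbb E\,\chi^2(P_{U,b}\mathsf K\|P_U\mathsf K)\le2^{1-r}e^{2\varepsilon}\le2e^{-\varepsilon}.
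$$

Suppose there are $n\le\sqrt N/10$ non-interactive users. By additivity of KL divergence and Pinsker's inequality, the transcript laws under $P_{U,b}$ and $P_U$ are at average total variation distance at most $\sqrt{ne^{-\varepsilon}}\le e^{-\varepsilon/4}$.

Also $\mathsf{TV}(\mathbb E_UP_U^{\otimes n},P_0^{\otimes n})\le n^2/N\le0.01$, because these two laws agree given that the indices are distinct. For large $\varepsilon$ the two distances sum to less than $1/3$, so no valid test exists. Thus $n^{\sf non}>\sqrt N/10\gtrsim e^{\varepsilon/2}/\sqrt\varepsilon$. ∎
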